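# A universal singular value law for critical powers of isotropic random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the singular values of the $n$-th power of an $N\times N$ matrix $x=hu$ from an isotropic unitary ensemble (IUE) when $n$ is of order $\sqrt N$. We assume that, with high probability, $h$ is bounded and the spectrum of $h^2$ has mean very close to $1$ and variance close to $\sigma^2>0$. We prove that the rescaled singular value density has a deterministic limit, which depends on the ensemble only through $\tau=\lim\sigma^2n^2/N$. For every $\tau>0$ this limit has a log-normal tail. In the same regime the product of $n$ independent copies of $x$ still follows the law of bounded support predicted by free probability, which the new law approaches as $\tau\to0$. Examples include Ginibre and truncated unitary matrices.

## Introduction

Free probability does not distinguish the $n$-th power of an $R$-diagonal operator from a product of $n$ free copies of it [2]. Burda, Nowak and Swiech [1] used the S-transform to obtain the corresponding identity of eigenvalue densities for large isotropic matrices. They interpreted it as self-averaging: one matrix can stand in for $n$ independent ones. Their simulations also show a finite size difference between the two at the edge of the spectrum. Here we ask what replaces the identity when $n$ is so large that this edge dominates the power. For singular values the answer is a one-parameter family of limit laws, common to all ensembles satisfying assumption (1) below.

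For fixed $n$, powers and other words in Ginibre matrices have the same limiting singular values as independent products [3,4]. Liu and Zou [5] show, for real Ginibre matrices, that even the edge fluctuations agree when $n=(\log N)^{o(1)}$. Independent products undergo a transition at $n\asymp N$ [6]. For powers of a Ginibre matrix, Seleznova and Dörnemann [7] find that the expected amplification already changes at $n\asymp\sqrt N$. The same scale is known from double scaling limits of the Gaussian complex matrix model [8]. To our knowledge, the limiting singular value distribution at this scale has not been obtained, even for Ginibre matrices. Its moments grow too fast for Carleman's criterion, so we construct it by another method.

We first fix the assumptions and state the result. We then give its derivation and apply it to examples. Two moment computations are left to the appendices.

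## Isotropic random matrices

As in [1], an IUE matrix is $x=hu$, where $h\ge0$ and $u$ is an independent Haar unitary matrix. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. We assume that there are constants $b,\sigma>0$ and a sequence $\varepsilon_N\to0$ such that, with probability $1-o(N^{-1/2})$,

$$\|h\|\le b,\qquad |\operatorname{tr}h^2-1|\le \varepsilon_NN^{-1/2},\qquad |\operatorname{tr}h^4-1-\sigma^2|\le\varepsilon_N. \tag{1}$$

Let $X_n=x_1\cdots x_n$ be a product of independent copies of $x$. For $Y=x^n$ or $Y=X_n$, with singular values $s_1\ge s_2\ge\dots$, put

$$\nu[Y]=\frac{\sigma^2n}{N}\sum_{i=1}^N\delta_{s_i^2/(\sigma^2n)} .$$

This scaling resolves the largest $O(N/n)$ singular values, and the first moment of $\nu[Y]$ is $\operatorname{tr}Y^\dagger Y$. We write $\nu[Y]\to\nu$ if $\int F\,d\nu[Y]\to\int F\,d\nu$ in probability for every bounded continuous $F$ that vanishes near $0$.

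The prediction of free probability, obtained by sending first $N$ and then $n$ to infinity, is the measure $\nu_0$ on $(0,e]$ with

$$\int t^k\,d\nu_0(t)=\frac{k^{k-1}}{k!},\qquad k\ge1 .$$

These are the limits of the Fuss–Catalan numbers $\frac1{nk+1}\binom{nk+k}{k}$ divided by $n^{k-1}$. Laws of this type appear in [9].

## Main result

**Theorem.** There are deterministic measures $\nu_\tau$ on $(0,\infty)$, $0<\tau<\infty$, with the following properties.

**(A)** For every IUE satisfying (1) and every sequence $n=n(N)$ with $\sigma^2n^2/N\to\tau$, we have $\nu[x^n]\to\nu_\tau$.

**(B)** Under the same assumptions, $\nu[X_n]\to\nu_0$.

**(C)** As $\tau\to0$, $\nu_\tau\to\nu_0$. For each $\tau>0$,

$$\int t\,d\nu_\tau(t)=\frac{\sinh(\tau/2)}{\tau/2},\qquad \lim_{t\to\infty}\frac{\log\nu_\tau([t,\infty))}{(\log t)^2}=-\frac1{2\tau}. \tag{2}$$

Thus, for any fixed $t>e$, the power has of order $\sqrt N$ squared singular values above $t\sigma^2n$, while the product has $o(\sqrt N)$. Equation (15) below expresses $\nu_\tau$ in terms of white noise.

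## Derivation

In this section we prove (A). We show that $x^n$ is close to a direct sum of order $\sqrt N$ blocks, one for each short arc of the unit circle. Each block can be probed with finitely many random vectors, and their orbits under $x$ are described by white noise. The argument borrows three known devices: Hessenberg reduction of invariant ensembles [10], convergence of polynomial chaos through its kernels [11], and random sketching of matrices of low effective rank [12].

We condition on $h$, rescale $x$ by a factor $1+o(1/n)$, and conjugate it by an independent Haar unitary. We may then assume that $x=UDV$, where $U,V$ are independent Haar unitaries and $D\ge0$ is deterministic, with

$$\|D\|\le b,\qquad \operatorname{tr}D^2=1,\qquad \operatorname{tr}D^4\to1+\sigma^2$$

after enlarging $b$. Put

$$\ell=\sqrt N/\sigma,\qquad T=\sqrt\tau,\qquad \|Y\|_2^2=\operatorname{tr}Y^\dagger Y,$$

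so that $n/\ell\to T$.

### A basis adapted to $x$

Consider sites $j=(y,\mu)$, with an integer *level* $y\le3T\ell$ and a *chain* $\mu\in\{1,\dots,M\}$. We use two arrangements, with $M$ and $K$ independent of $N$:

- **(I)** All $M$ chains start at level $0$.
- **(II)** $M=2$, the first chain starts at level $-\lceil K\ell\rceil$, and the second starts at level $0$.

Order the sites lexicographically. Let $j^+=(y+1,\mu)$, and let $p_j=O(\sqrt N)$ be the number of sites before $j$.

We construct orthonormal vectors $e_j$ in this order. The first vector of a chain is chosen uniformly in the orthogonal complement of the earlier vectors, using fresh randomness. The others are defined by Gram–Schmidt:

$$xe_j=\beta_je_{j^+}+\sum_{i<j^+}\eta_{ij}e_i,\qquad \beta_j>0 .$$

This is almost surely possible, because $\operatorname{rank}D\ge N/b^2$.

Put $\theta_i=Ve_i$. Let $\mathcal F_j$ be generated by the $e_i$ with $i<j^+$ and by $\theta_i,xe_i$ with $i<j$. Define

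$$\mathcal R_j=\operatorname{span}\{xe_i:i<j\},\qquad \mathcal L_j=\operatorname{span}\{e_i:i<j^+\}\ominus\mathcal R_j,$$

so that $\dim\mathcal L_j\le M$.

A Haar unitary revealed on a subspace remains Haar between the complements. Hence, given $\mathcal F_j$, the vector $\theta_j$ is uniform on the unit sphere orthogonal to the earlier $\theta_i$, and

$$xe_j=B_j\theta_j+a_j\theta_j',\qquad a_j^2=\|D\theta_j\|^2-\|B_j\theta_j\|^2 .$$

Here $\theta'_j$ is a conditionally independent uniform unit vector in $\mathcal R_j^\perp$. If $\Theta$ is the matrix of the earlier $\theta_i$ and $G_k=\Theta^\dagger D^k\Theta$, then

$$B_j=UD\Theta\,G_2^{-1}\Theta^\dagger D^2(1-\Theta\Theta^\dagger).$$

This map is $\mathcal F_j$-measurable, takes values in $\mathcal R_j$, and has norm at most $b$. Writing $P$ for orthogonal projections, we get

$$\sum_i\eta_{ij}e_i=B_j\theta_j+a_jP_{\mathcal L_j}\theta_j',\qquad \beta_j^2=a_j^2\big(1-\|P_{\mathcal L_j}\theta'_j\|^2\big). \tag{3}$$

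The $\theta_j$ form a Haar frame of $O(\sqrt N)$ vectors. Concentration on the sphere and a net of size $e^{O(\sqrt N)}$ give, in probability and uniformly in $j$,

$$\|G_2-1\|+\|G_4-1-\sigma^2\|\to0. \tag{4}$$

On $\mathcal R_j$, the operator $B_jB_j^\dagger$ is unitarily equivalent to $G_2^{-1/2}(G_4-G_2^2)G_2^{-1/2}$. Therefore

$$\|B_jB_j^\dagger-\sigma^2P_{\mathcal R_j}\|\to0. \tag{5}$$

As long as the error in (4) is $o(1)$, equation (3) gives

$$\mathbb E[\beta_j^2\mid\mathcal F_j]=\frac{N-\operatorname{Tr}G_2-\operatorname{Tr}B_jB_j^\dagger}{N-p_j}+O(N^{-1})=1-\frac{p_j}{\ell^2}+o(N^{-1/2}),$$

and $\mathbb E[(\beta_j^2-1)^2\mid\mathcal F_j]=O(N^{-1})$.

Set $\bar\beta_j=\exp(-p_j/2\ell^2)$. Let $\rho_i$ be the product of $\beta_j/\bar\beta_j$ over the sites $j$ preceding $i$ on its chain. There are $O(\sqrt N)$ factors, so expanding the logarithm and using Doob's inequality gives $\max_i|\rho_i-1|\to0$ in probability.

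In the nearly orthonormal basis $\rho_ie_i$, and below the top level, $x$ acts as

$$H=H_0+\xi,\qquad (H_0)_{ij}=\bar\beta_j\,\mathbf 1_{i=j^+},\qquad \xi_{ij}=\rho_j\eta_{ij}/\rho_i\quad(i<j^+).$$

We replace column $j$ of $\xi$ by zero unless the error in (4) and all $|\rho_i-1|$, $i<j^+$, are below a threshold tending slowly to zero. This condition is $\mathcal F_j$-measurable. With probability tending to one, no column is replaced.

### Sums over paths

For every $q$ and every deterministic array $k$,

$$\mathbb E\Big|\sum k(i_1,j_1,\dots,i_q,j_q)\,\xi_{i_1j_1}\cdots\xi_{i_qj_q}\Big|^2\le q!\Big(\frac{C_0}{\ell^2}\Big)^q\sum|k|^2, \tag{6}$$

where $C_0$ depends only on $b$ and $\sigma$ once $N$ is large.

To see this, let $f(z)=\sum_q\langle f_q,z^{\otimes q}\rangle$ be a holomorphic polynomial with symmetric coefficients. Let $\theta$ be uniform on the unit sphere of $\mathbb C^d$, let $\|B\|\le c$, and let $\gamma$ be a standard complex Gaussian vector. Then

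$$\mathbb E|f(B\theta)|^2=\sum_q\frac{q!\,\|(B^\dagger)^{\otimes q}f_q\|^2}{d(d+1)\cdots(d+q-1)}\le\mathbb E\big|f(c\gamma/\sqrt d)\big|^2 .$$

Apply this in (3), first to $\theta'_j$ and then to $\theta_j$, working backwards from the last column. The left side of (6) can only increase when all entries are replaced by independent complex Gaussians of variance $C_0/\ell^2$. For these, (6) holds because symmetrizing $k$ does not increase its norm.

An entry of $H^t$ is a sum over paths of $t$ steps. Each step either advances along a chain, with weight $\bar\beta_j\le1$, or *jumps* from $j$ to $i$, with weight $\xi_{ij}$. A jump from level $y$ lands at level $y+1-d$, with a *drop* $d\ge0$.

Suppose a path ends at most $a$ levels below its starting point. Its drops then sum to at most $t+a$. From a given starting site, the number of such paths with $q$ jumps is therefore at most

$$\binom tq\binom{t+a+q}{q}M^q\le\frac{(Mt(2t+a))^q}{(q!)^2}.$$

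A path is determined by its endpoints and its ordered list of jumps. By (6), the vector contributed by these paths has mean squared norm at most

$$\frac1{q!}\left(\frac{C_0Mt(2t+a)}{\ell^2}\right)^q. \tag{7}$$

For $t,a=O(\ell)$, the square roots of these bounds are summable in $q$, uniformly in $N$.

We pass from vectors to matrices by the Paley–Zygmund inequality. If $\mathcal Q$ is a nonnegative quadratic form in a uniform complex unit vector $v$, then $\mathbb E_v\mathcal Q^2\le2(\mathbb E_v\mathcal Q)^2$, so

$$\mathbb P_v\big(\mathcal Q\ge\tfrac12\mathbb E_v\mathcal Q\big)\ge\tfrac18. \tag{8}$$

In particular, arrangement (I) with $M=1$ shows that $\|x^n\|_2$ is tight.

### Additional factors act as a unitary

Use arrangement (II). Let $\mathcal K$ be spanned by the $e_{(y,1)}$ with $y\le0$. Let $S$ shift these vectors cyclically upwards. For $s\in\mathbb Z$, extend $S^s$ by zero on $\mathcal K^\perp$, so that $S^0=P_{\mathcal K}$.

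We claim the following. Given $\epsilon>0$, take $K$ sufficiently large and then $\delta\in(0,T/2)$ sufficiently small. For all large $N$ and any deterministic weights $w_s\ge0$ with $\sum w_s\le1$,

$$\mathbb P\Big(\sum_{|s|\le\delta\ell}w_s\|x^{n+s}-S^sx^n\|_2^2>\epsilon\Big)<\epsilon. \tag{9}$$

Let $v=e_{(0,2)}$, which is uniform in $\mathcal K^\perp$ given $x$ and $S$. We work in coordinates. Let $Q$ project onto the levels $\ge-T\ell$. Take $0\le s\le\delta\ell$ and $t,t+s\in[T\ell/3,2T\ell]$. Then

$$(H^{t+s}-S^sH^t)v=(H^{t+s}-H_0^sH^t)v+(H_0^s-S^s)(1-Q)H^tv+(H_0^s-S^s)QH^tv .$$

The first term consists of paths with a jump among their last $s$ steps. These account for a fraction at most $qs/(t+s)$ of the choices of jump times. By the count leading to (7), its mean squared norm is at most $C_K\delta$.

On the range of $1-Q$, both $H_0^s$ and $S^s$ advance $s$ sites, and their weights differ by at most $K\delta$. The second term therefore also has mean squared norm at most $C_K\delta$.

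A path contributing to $QH^tv$ never goes below level $-3T\ell$, since it climbs at most one level per step. Along it, $p_j\ge(K-3T)\ell$. For $K>3T$ and large $N$, the squared product of its advancing weights is thus at most

$$e^{-(K-3T)(t-q)/\ell}\le2^qe^{-(K-3T)T/3}.$$

We can use (7) with $a=\lceil T\ell\rceil$, which does not involve $K$. The third term then has mean squared norm at most $Ce^{-KT/3}$, with $C$ independent of $K$.

It follows that $\|(x^{t+s}-S^sx^t)v\|^2$, restricted to the event that no column was replaced, has expectation at most $Ce^{-KT/3}+C_K\delta+o(1)$. Negative shifts follow from

$$x^{n-s}-S^{-s}x^n=(1-S^0)x^{n-s}-S^{-s}(x^n-S^sx^{n-s}).$$

Summing with the weights $w_s$ and using Markov's inequality and (8) controls the restriction of these matrices to $\mathcal K^\perp$. By (7), the $O(\sqrt N)$ basis vectors of $\mathcal K$ contribute $O(N^{-1/2})$ in probability to the normalized trace. This proves (9).

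The matrix $x^\dagger$ is isotropic too. So there is a second cyclic shift $S'$ for which (9) holds with $x^nS'^s$ in place of $S^sx^n$.

### Splitting into blocks

Put $R=1/(\epsilon\delta)$ and $A=\lceil\ell/R\rceil$. Call a quantity *small* if it tends to zero in probability when first $N\to\infty$ and then $\epsilon\to0$.

Cut the unit circle into $A$ equal arcs with centres $\phi_a=\phi+2\pi a/A$, where $\phi$ is uniform and independent of everything else. Let $\Pi_a$ and $\Pi'_a$ be the corresponding spectral projections of $S$ and $S'$. The eigenvalues of a cyclic shift are equally spaced, so these projections have rank at most $r=\lceil KR\rceil+2$.

The indicator of a centred arc has Fourier coefficients $c_s=\sin(\pi s/A)/(\pi s)$, with $c_0=1/A$. The weights $w_s=Ac_s^2$ sum to one, and those with $|s|>\delta\ell$ sum to $O(\epsilon)$. Define

$$Y_a=\sum_{|s|\le\delta\ell}c_se^{-is\phi_a}x^{n+s}.$$

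By Parseval's identity,

$$\mathbb E_\phi\sum_a\|\Pi_ax^n-Y_a\|_2^2\le\sum_{|s|\le\delta\ell}w_s\|S^sx^n-x^{n+s}\|_2^2+O(\epsilon)\|x^n\|_2^2 .$$

This is small by (9). The same holds with $x^n\Pi'_a$ in place of $\Pi_ax^n$. Now

$$x^n-\sum_a\Pi_ax^n\Pi'_a=(1-S^0)x^n+\sum_a\Pi_a(\Pi_ax^n-x^n\Pi_a'),$$

and the terms on the right have orthogonal ranges. Hence

$$\Big\|x^n-\sum_a\Pi_ax^n\Pi'_a\Big\|_2^2\quad\text{and}\quad\sum_a\|\Pi_ax^n\Pi'_a-Y_a\|_2^2\quad\text{are small.} \tag{10}$$

Let $F$ be Lipschitz with compact support in $(0,\infty)$. Mirsky's inequality $\sum_i(s_i(Y)-s_i(Y'))^2\le N\|Y-Y'\|_2^2$ gives

$$\frac1N\sum_i|s_i(Y)^2-s_i(Y')^2|\le\|Y-Y'\|_2\,(\|Y\|_2+\|Y'\|_2).$$

The nonzero singular values of $\sum_a\Pi_ax^n\Pi'_a$ are those of its blocks, and each block has rank at most $r$. So (10), Cauchy–Schwarz and the tightness of $\|x^n\|_2$ imply that

$$\int F\,d\nu[x^n]-\frac T\ell\sum_a\sum_{i\le r}F\Big(\frac{\ell\,s_i(Y_a)^2}{NT}\Big)\quad\text{is small.} \tag{11}$$

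### The limit of a block

Fix $\epsilon,K,\delta$. Up to a phase, $\sqrt\ell\,Y_a$ equals $Z(\phi_a)$, where

$$Z(\phi)=\ell^{-1/2}\sum_tg_N(t/\ell)e^{-it\phi}x^t,\qquad g_N(t/\ell)=\ell c_{t-n}\mathbf 1_{|t-n|\le\delta\ell}.$$

The functions $g_N$ are uniformly bounded. As step functions they converge almost everywhere to

$$g(u)=\frac{\sin\pi R(u-T)}{\pi(u-T)}\,\mathbf 1_{|u-T|\le\delta}.$$

Take deterministic sequences of angles $\phi,\phi'$ whose distance on the circle, multiplied by $\ell$, tends to infinity. We show that the $r$ largest eigenvalues of $ZZ^\dagger/N$ at these two angles converge jointly to independent copies of a universal random vector.

Use arrangement (I), with starting vectors $v_\mu=e_{(0,\mu)}$. For a closed rectangle $J\subset\{0<u<u'<3T\}$, set

$$\Xi^\phi_{\mu\mu'}(J)=\sum_{(y,y')\in\ell J}e^{-i(y'+1-y)\phi}\,\xi_{(y,\mu),(y',\mu')}.$$

By (3), the conditional law of each column of $\xi$ is invariant under multiplication by a phase. These sums are therefore martingales in the column index, with zero conditional pseudo-covariances.

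The frame $(\theta'_j)$ is Haar and independent of the $v_\mu$. Thus $\max_j\|P_{\mathcal R_j}v_\mu\|\to0$ in probability, and $P_{\mathcal L_j}$ is uniformly close to the projection onto level $0$. By (3) and (5), the conditional covariance of a column, restricted to the levels $\ge1$, is $\ell^{-2}(1+o(1))$ in operator norm.

The predictable covariance of two sums with the same angle and chain labels consequently tends to the area of $J\cap J'$. For different labels it tends to zero. For the two different angles it also tends to zero, by summing a geometric series. By (6), each of the $O(\ell)$ increments has fourth moment $O(\ell^{-2})$. The martingale central limit theorem now shows that $\Xi^\phi$ and $\Xi^{\phi'}$ converge jointly to independent families of independent standard complex white noises $\mathcal W_{\mu\mu'}$.

Multiply the coordinate of $Z(\phi)v_\mu$ at $(y,\mu')$ by $\sqrt\ell\,e^{iy\phi}$, and regard it as a step function of $u=y/\ell$. This preserves inner products up to the factors $\rho_i=1+o(1)$. A path ending at level $y$ has length $t=y+\sum d$, so its phase splits into exactly the phases used in $\Xi^\phi$. We claim that the step functions converge in law in $L^2$ to

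$$\psi_\mu(u,\mu')=\sum_{q\ge0}\ \sum_{\substack{\mu_0,\dots,\mu_q\\ \mu_0=\mu,\ \mu_q=\mu'}}\int g\Big(\sum_{k=0}^q(u_k'-u_k)\Big)\,e^{-\frac M4\sum_{k=0}^q(u_k'^2-u_k^2)}\prod_{k=1}^q\mathcal W_{\mu_k\mu_{k-1}}(du_k,du'_{k-1}). \tag{12}$$

Here $u_0=0$ and $u_q'=u$. The multiple Wiener integral is taken over $u_k<u_k'$ for $k\ge0$ and $0<u_k<u'_{k-1}$ for $k\ge1$. It describes a path that climbs from $u_k$ to $u'_k$ and then jumps down to $u_{k+1}$.

To justify (12), first discard the paths with more than $q_0$ jumps. There are $O(\ell)$ possible lengths $t$, each with squared coefficient $O(1/\ell)$. So (6) and the count leading to (7) make the error uniformly small as $q_0\to\infty$.

For fixed $q$, the coefficient of the product of jumps is uniformly bounded and has bounded support in the rescaled variables. Since $p_{(y,\mu)}=My+O(M)$, it converges almost everywhere, and hence in $L^2$, to the kernel in (12). Approximate this kernel in $L^2$ by a finite combination of products of indicators: an interval for $u$ and a rectangle $J$ for each jump. By (6), the mean squared error is at most $q!\,C_0^q$ times the squared $L^2$ error of the kernel, plus $o(1)$. The approximation is a polynomial in finitely many $\Xi^\phi_{\mu\mu'}(J)$, so it converges. This proves (12), jointly in $\mu$ and at both angles.

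In particular, the Gram matrix $M^{-1}(\langle Zv_\mu,Zv_{\mu'}\rangle)$ converges in law to

$$\Gamma_M=M^{-1}\big(\langle\psi_\mu,\psi_{\mu'}\rangle\big)_{\mu,\mu'\le M}, \tag{13}$$

with independent limits at the two angles.

The Gram matrix has the same nonzero eigenvalues as $M^{-1}\sum_\mu Zv_\mu v_\mu^\dagger Z^\dagger$. The $v_\mu$ form a Haar frame independent of $x$, so

$$\mathbb E_v\Big\|\frac1M\sum_\mu Zv_\mu v_\mu^\dagger Z^\dagger-\frac{ZZ^\dagger}N\Big\|_{\rm HS}^2\le\frac{\mathbb E_v\|Zv_1\|^4}{M}\le\frac{2\|Z\|_2^4}{M}. \tag{14}$$

The cross terms here are nonpositive, because the centred summands are exchangeable and add up to zero over a full basis. The case $M=1$ and (8) show that $\|Z\|_2$ is tight.

By (14), the $r$ largest eigenvalues of $ZZ^\dagger/N$ are within $O(M^{-1/2})$ in probability of those of the Gram matrix, uniformly in $N$. The Lévy–Prokhorov metric is complete, so they converge in law. Their limit is the limit as $M\to\infty$ of the $r$ largest eigenvalues $\lambda_i(\Gamma_M)$, and independence at the two angles is preserved.

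### Summing the blocks

The inner sums in (11) are bounded by $r\|F\|_\infty$. The angles above were arbitrary sequences, so the means of these sums converge uniformly in $a$. Their covariances tend to zero for all but a vanishing fraction of pairs. The double sum in (11), with its prefactor, therefore converges in probability to a constant.

Since the difference in (11) is small, these constants converge as $\epsilon\to0$, and $\int F\,d\nu[x^n]$ converges in probability to

$$\int F\,d\nu_\tau:=\lim_{\epsilon\to0}\lim_{M\to\infty}\frac TR\,\mathbb E\sum_{i\le r}F\big(\lambda_i(\Gamma_M)/T\big). \tag{15}$$

This positive linear functional defines a Radon measure on $(0,\infty)$. Tightness of the first moment extends the convergence to all bounded continuous $F$ vanishing near $0$.

Formulas (12) and (13) do not involve $D$. For any two ensembles we can choose the same $K$ and $\delta$ in (9), so (15) depends only on $\tau$. This proves (A).

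## Applications

For complex Ginibre matrices with entries of variance $1/N$, we have $\sigma^2=1$. For $N\times N$ truncations of Haar unitaries of size $N+L$, multiplied by $\sqrt{1+L/N}$, with $L/N\to\kappa\in(0,\infty)$, we have $\sigma^2=\kappa/(1+\kappa)$. For a product of a fixed number $p$ of independent Ginibre matrices, $\sigma^2=p$. In each case the norm is bounded outside an exponentially small event, $\mathbb E\operatorname{tr}h^2=1$, and both traces in (1) have variance $O(N^{-2})$. So (1) holds, and the powers follow $\nu_\tau$ with, respectively,

$$\tau=\lim\frac{n^2}{N},\qquad \tau=\lim\frac{\kappa n^2}{(1+\kappa)N},\qquad \tau=\lim\frac{pn^2}{N}.$$

By universality, it suffices to prove (C) for Ginibre matrices. Put $W=x^{\dagger n}x^n$. Appendix A shows that $\operatorname{tr}W$ is bounded in $L^2$ and that

$$n^{1-k}\,\mathbb E\operatorname{tr}W^k\to m_k(\tau),\qquad m_k(0+)=\frac{k^{k-1}}{k!},\qquad \log m_k(\tau)\le\frac{\tau k^2}2+O_\tau(k\log 2k). \tag{16}$$

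These limits are the moments of $\nu_\tau$. Indeed, the $L^2$ bound upgrades (A) to convergence of means for compactly supported $F$. Large $t$ is controlled by the next moment. Near zero, the Eckart–Young inequality gives

$$\int_0^\eta t\,d\nu[x^n]\le\|(1-S^0)x^n\|_2^2+2KT\eta .$$

By (9) and the $L^2$ bound, the mean of the left side vanishes as $N\to\infty$ and then $\eta\to0$. Since $t\,d\nu_0$ is determined by its moments, (16) now gives $\nu_\tau\to\nu_0$ as $\tau\to0$.

The first moment follows from a known Gaussian formula (compare [7,8]). Integration by parts and the determinantal eigenvalue law [13] give, for $n<N$,

$$\mathbb E\operatorname{tr}W=\frac{\mathbb E|\operatorname{Tr}x^{n+1}|^2}{n+1}=\frac1{n+1}\sum_{a=0}^n\prod_{i=-a}^{n-a}\Big(1+\frac iN\Big)\to\frac{\sinh(\tau/2)}{\tau/2}. \tag{17}$$

For the tail we need a lower bound matching (16). Fix $0<\alpha<1/2$ and a large integer $j$. Put

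$$k=\lfloor(1-\alpha)j\rfloor,\qquad s=\lfloor\alpha n\rfloor,\qquad Y=(x^nx^{\dagger s})^{k-1}x^n .$$

All Wick pairings in $\mathbb E\operatorname{tr}Y^\dagger Y$ have positive weight. Each of the $2k-2$ runs of length $s$ can be contracted, without crossings and with weight one, against $i$ letters on its left and $s-i$ letters on its right, for any $0\le i\le s$. What remains is $x^{\dagger d}x^d$, with $d=kn-(k-1)s$. Therefore

$$\mathbb E\operatorname{tr}Y^\dagger Y\ge(s+1)^{2k-2}\,\mathbb E\operatorname{tr}x^{\dagger d}x^d .$$

Define the norms $[X]_p=\big(n\,\mathbb E\operatorname{tr}|X/\sqrt n|^p\big)^{1/p}$. Hölder's inequality gives

$$\alpha^{2k-2}\,\mathbb E\operatorname{tr}x^{\dagger d}x^d\le[x^n]_{2j}^{2k}\,[x^s]_p^{2k-2},\qquad p=\frac{2k-2}{1-k/j}\in[2,2j/\alpha].$$

Apply (16) at the parameter $\alpha^2\tau$ and interpolate between even exponents. This gives $\limsup_N\log[x^s]_p^2\le\alpha\tau j/2+O(\log j)$. Using (17) with exponent $d$, we obtain

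$$\frac kj\log m_j(\tau)\ge\frac\tau2(1-\alpha)^2k^2-\frac{\alpha\tau j^2}2-O(j\log j).$$

Letting $j\to\infty$ and then $\alpha\to0$ yields $\log m_j(\tau)\sim\tau j^2/2$. By monotonicity, $\log\int_1^\infty t^p\,d\nu_\tau\sim\tau p^2/2$ for real $p\to\infty$.

Kasahara's Tauberian theorem [14] states that, for a finite measure $\varrho$ on $[0,\infty)$, the relation $\log\int e^{py}d\varrho\sim\tau p^2/2$ is equivalent to $\log\varrho([y,\infty))\sim-y^2/2\tau$. Taking $y=\log t$ completes the proof of (C).

## Discussion

Under assumption (1), the singular values of a power and of a product have different limits at $n\asymp\sqrt N$. Both limits remain universal, since the radial part $h$ enters only through $\sigma^2$.

The tail has a simple heuristic explanation. The outer edge of the eigenvalue density has a Gaussian profile of width $\sigma/\sqrt N$ in $|\lambda|^2$. Raising to the power $n$ turns it into a log-normal profile with variance parameter $\tau$. In this sense the finite size effect seen in [1] becomes a leading effect.

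We have not found a closed formula for $\nu_\tau$, and we have not treated unbounded radial parts or $\tau=\infty$. We expect the same law for isotropic orthogonal ensembles. Our proof does not cover them, because (6) uses the orthogonality of holomorphic polynomials of different degrees.

## Appendix A

Here we prove (16) and the $L^2$ bound for Ginibre matrices. As in [8], we collect parallel Wick contractions into bundles.

Both $\mathbb E\operatorname{Tr}W^k$ and $\operatorname{Var}\operatorname{Tr}W$ (for which we put $k=2$) are sums over connected gluings of one or two polygons. Their boundaries contain, in total, $k$ runs $x^n$ and $k$ runs $x^{\dagger n}$. Each gluing is a map with edges directed from row index to column index. Its weight is $N^{-\chi}$, where $\chi$ is the number of edges minus the number of vertices.

Call the $2k$ corners between different runs *turning*, and the others *straight*. A straight corner lies between an incoming and an outgoing half-edge. Erase all bivalent vertices with two straight corners, and call the result, with the starting corner of each face marked, a *shape*. The gluing is determined by its shape and the positive integer lengths of the edges.

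Suppose the shape has $\mathsf e$ edges and $\mathsf v=\mathsf e-\chi$ vertices, of which $\mathsf u\le2k$ contain a turning corner. Every other vertex has at least four straight corners. Hence $4(\mathsf v-\mathsf u)\le2\mathsf e-2k$, that is,

$$\mathsf e\le2\mathsf u-k+2\chi. \tag{18}$$

Each edge joins an $x$-run to an $x^\dagger$-run. Let the resulting bipartite graph on the $2k$ runs have $\mathsf c$ components. The lengths along each run sum to $n$, so all lengths are determined by the $f=\mathsf e-2k+\mathsf c$ lengths outside a spanning forest. There are at most $\binom{nk}{f}$ choices. For a fixed shape, their number divided by $n^f$ converges to the volume of a polytope, possibly empty.

The turning corners link the $\mathsf c$ components into a connected multigraph with $2k$ edges. Going around the $\mathsf u$ vertices produces $\mathsf u$ edge-disjoint closed trails in it. Thus $\mathsf u\le2k-\mathsf c+1$, and (18) gives

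$$f\le f_*:=k+1+2\chi .$$

Equality forces the shape to have $2k$ leaves and $k+\chi$ four-valent vertices with alternating directions.

To count shapes, list the vertices, direct their half-edges, match outgoing with incoming half-edges, and forget the vertex labels. This gives at most $(2k)^216^{\mathsf e}\,\mathsf e!/\mathsf v!$ shapes for given $\mathsf e$ and $\mathsf v$. Since $\mathsf e\le3k+2\chi$, there are at most $C_k^\chi\chi!$ shapes with a given $\chi\ge1$. Also $f_*\le4nk$, so $\binom{nk}f\le(8nk/f_*)^{f_*}$. The total weight at this $\chi$ is therefore at most

$$n^{k+1}\,\frac{(C_kn^2/N)^\chi}{\chi!}.$$

The finitely many shapes with $\chi\le0$ contribute $O(n^{k+1})$. In particular $\operatorname{Var}\operatorname{Tr}W=O(n^3)$, which together with (17) gives the $L^2$ bound.

For one polygon, $\chi=2g-1$, where $g$ is the genus. Dominated convergence gives $m_k(\tau)=\sum_{g\ge0}c_{k,g}\tau^{2g}$, to which only shapes with $f=f_*$ contribute. The planar gluings are counted by the Fuss–Catalan numbers [4], so $c_{k,0}=k^{k-1}/k!$.

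Each alternating four-valent vertex has two rotational symmetries. So the number of contributing shapes is at most $(2k)^2(3k+2\chi)!/\big(2^{k+\chi}(k+\chi)!\big)$. Each has volume at most $k^{f_*}/f_*!$. Hence

$$c_{k,g}\le4k^{k+1}(3k+4g)^{2k}\frac{(k^2/2)^{2g}}{(2g)!}.$$

Summing over $g$ bounds $m_k(\tau)$ by $4k^{k+1}e^{\tau k^2/2}\,\mathbb E(3k+2\zeta)^{2k}$, where $\zeta$ is Poisson with mean $\tau k^2/2$. This proves (16).

## Appendix B

Here we prove (B). With probability tending to one, all $n$ factors satisfy (1). After conditioning and rescaling we may take $x_i=U_iD_iV_i$, with $\operatorname{tr}D_i^2=1$.

Fix $k$. For $\pi\in S_k$, let $|\pi|$ be $k$ minus the number of cycles. The Weingarten expansion [15] gives, uniformly for bounded $D_i$,

$$\Omega_i:=\mathbb E(x_i^\dagger x_i)^{\otimes k}=\sum_{\pi\in S_k}N^{-|\pi|}\big(\kappa_\pi+O(N^{-2})\big)\,\pi .$$

Here $\kappa_\pi$ is the product of the free cumulants of $D_i^2$ over the cycles of $\pi$. Permutations commute with tensor powers, so $\mathbb E(X_n^\dagger X_n)^{\otimes k}=\Omega_1\cdots\Omega_n$.

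Put $z=\sigma^2n/N\to0$ and $\hat\pi=z^{|\pi|}\pi$. Then

$$\hat\pi\hat\pi'=z^{|\pi|+|\pi'|-|\pi\pi'|}\,\widehat{\pi\pi'},$$

so the sum of the absolute values of the coefficients in this basis is a submultiplicative norm. In this norm $\Omega_i=1+(\Sigma+o(1))/n$, where $\Sigma$ is the sum of $\hat\pi$ over all transpositions. Hence $\Omega_1\cdots\Omega_n=e^\Sigma+o(1)$.

As $z\to0$, only minimal factorizations into transpositions survive, and a $c$-cycle has $c^{c-2}$ of them. The coefficient $\omega_\pi$ of $\hat\pi$ in the product therefore tends to $\prod c^{c-1}/c!$, taken over the cycle lengths $c$ of $\pi$.

For $\gamma\in S_k$ with cycle lengths $c$, taking the trace against $\gamma$ gives

$$\mathbb E\prod_c\int t^c\,d\nu[X_n]=\sum_\pi\omega_\pi\,z^{|\pi|-|\gamma|}N^{-|\pi\gamma|}.$$

Since $|\gamma|-|\pi|\le|\pi\gamma|$, the factor multiplying $\omega_\pi$ is at most $(\sigma^2n)^{-|\pi\gamma|}$. Only $\pi=\gamma^{-1}$ survives. Taking $\gamma$ with one cycle, and then with two equal cycles, shows that every moment of $\nu[X_n]$ converges in probability to that of $\nu_0$. As $t\,d\nu_0$ has bounded support, (B) follows.
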